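# Counter Simulations with Few Counters: the case of quorum consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the method of Ghilardi and Pagani, a user chooses counters for definable sets of processes, and quantifier elimination returns the best simulation over them. We ask how many counters, and of what kind, this simulation needs in order to prove agreement without auxiliary variables or invariants. For the One-Third algorithm with $k$ values the answer is $\Theta(\log k)$, whereas the maximum choice has $k(k+1)$ counters. A variant, which differs only in the value adopted when no value dominates, needs at least $k-1$. For One-Third with $n$-bit values, counters reading fewer than $\sqrt n/2$ bits each never suffice. For $12\sqrt n\le t\le n$, the least sufficient number of counters reading at most $t$ bits is $2^{\Theta(\log n+n/t)}$. With other constants, these last lower bounds hold for a general class of algorithms that repeat a single quorum round. All bounds derive from a duality theorem which turns safety of the simulation into linear inequalities on the span of the counters.

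## 1 Introduction

A counter simulation replaces a system of $N$ processes by a few integer variables. In the framework of Ghilardi and Pagani [8], these variables count arbitrary definable sets, which may overlap and need not determine how many processes are in each local state. Once the sets are fixed, the best simulation is computed automatically. The choice of the sets is left to the user, who adds more of them when a spurious trace appears.

The worked example of [8] is the One-Third consensus algorithm [6] with two values, and it uses one counter for each local state. With $k$ values, this *maximum choice* takes $k(k+1)$ counters, which is exponential in the length of a value. At least $k-1$ counters may seem unavoidable, since the algorithm compares the multiplicity of every value with $2N/3$. A bisimulation does need that many (Section 4).

We ask what is needed when the simulation only has to prove agreement. Overlapping sets turn out to give an exponential saving, provided that each of them reads many bits of the value.

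### 1.1 The results

Theorem 1 relates safety of the best simulation to the existence of certain functions in the linear span of the counters. It has the following consequences.

1. For One-Third, counters on the current values, together with a fixed logarithmic set of counters on the decisions, prove agreement *exactly* when the following holds. For all values $v\ne u$, some affine combination of the counters gives weight $1$ to $v$, weight $0$ to $u$, and weight in $[0,\frac12]$ to every other value (Proposition 1).
2. One-Third needs $\Theta(\log k)$ counters. If processes fall back on the smallest received value, instead of the most frequent one, the algorithm still satisfies agreement but needs at least $k-1$ counters (Theorem 2).
3. For $n$-bit values, every quorum algorithm in the sense of Section 2, with a fixed threshold, needs counters that read $\Omega(\sqrt n)$ bits. For One-Third, and for algorithms with a fixed positive margin, we determine the trade-off between the number of counters and the bits they read, up to constants in the exponent (Theorem 3).

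The upper bounds use only counters of definable sets. The lower bounds hold even for sums with arbitrary integer weights.

Section 2 fixes the model and Section 3 proves the duality theorem. Section 4 bounds the number of counters and Section 5 their width. Earlier work is discussed in Section 6.

## 2 Quorum Algorithms and Their Counter Simulations

Let $K=\{0,\dots,k-1\}$, with $k\ge2$, be the set of values. We also view values as strings of $n=\lceil\log_2k\rceil$ bits. We identify functions on $K$ with vectors. We write $e_v$ for the indicator of $v$, $|x|$ for $\sum_wx_w$, and $\Delta$ for the simplex of probability vectors on $K$.

A *configuration* gives each of $N$ processes a value $V(i)\in K$ and a decision $A(i)\in K\cup\{\bot\}$. Its *value vector* $x$ is given by $x_w=\sharp\{i\mid V(i)=w\}$. It is *initial* if all $A(i)$ are $\bot$.

**Definition 1.** A *quorum algorithm* consists of a rational threshold $E\in[\frac12,1)$ and partial functions $\mathrm{sel}_N:\{h\in\mathbb N^K\mid |h|\le N\}\to K$ such that:

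- (Q1) if $\mathrm{sel}_N(h)=v$, then $h_v>0$;
- (Q2) if $h_v>EN$, then $\mathrm{sel}_N(h)=v$;
- (Q3) for large $N$, $\mathrm{sel}_N(h)$ is defined whenever $|h|\ge N-1$.

In a *round*, each process independently receives an arbitrary vector $h\le x$. It adopts the value $\mathrm{sel}_N(h)$ if this is defined, and it decides $v$ if $h_v>EN$. Nothing else changes.

In particular, a process that receives nothing keeps its state. A value is *adoptable from $x$* if it equals $\mathrm{sel}_{|x|}(h)$ for some $h\le x$. The algorithm has *margin* $\varepsilon\ge0$ if only $v$ is adoptable from $x$ whenever $x_v>(E-\varepsilon)|x|$.

We use two examples. In both, $E=2/3$ and $\mathrm{sel}_N(h)$ is defined iff $|h|>2N/3$.

- $\mathrm{OT}$, the algorithm treated in [8], selects the smallest most frequent value of $h$.
- $\mathrm{OT}_{\min}$ selects the value $w$ with $|h|-h_w\le N/3$ if there is one. Such a $w$ is a strict majority of $h$, hence unique. Otherwise it selects the smallest value occurring in $h$. (We recall this formulation, up to rounding, from [12].)

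Both have margin $0$, because $x_v>2N/3$ and $|h|>2N/3$ give $|h|-h_v<N/3<|h|/2$. Raising $E$ to a rational $2/3+\varepsilon<1$ in the second example gives an algorithm $\mathrm{OT}^\varepsilon_{\min}$ with margin $\varepsilon$. All these algorithms fit the syntax of [8, Theorem 1], with one arithmetic array for each value.

A *counter* is a sum $\sum_ic(V(i),A(i))$, where $c$ is an integer-valued function. It is a *set counter* if $c$ takes values in $\{0,1\}$; these are the counters of [8]. It is a *value counter* if $c$ ignores its second argument.

Given a finite set $\mathcal C$ of counters, let $\pi(\sigma)$ consist of $N$ and the values of the counters in the configuration $\sigma$. With the trivial invariant $\Phi=\top$, the best counter simulation of [8] has the initial states $\pi(\sigma)$, for $\sigma$ initial, and the transitions $\pi(\sigma)\to\pi(\sigma')$, for all rounds $\sigma\to\sigma'$.

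Let $\mathrm{Reach}(\mathcal C)$ be the set of configurations whose image is reachable in this simulation. It is the least set that contains the initial configurations and is closed under rounds and *exchanges*. An exchange replaces a configuration by any other with the same image.

**Definition 2.** $\mathcal C$ *proves agreement* if no configuration in $\mathrm{Reach}(\mathcal C)$ contains two distinct decisions from $K$. The *span* $L=L(\mathcal C)\subseteq\mathbb R^K$ is the linear space generated by the constant $1$ and the functions $c(\cdot,\bot)$, for $c\in\mathcal C$.

Our upper bounds use a fixed set $\mathcal D$ of $n+1$ set counters to express agreement. One counts the decided processes. For each $j$, another counts the decided processes whose decision has $j$-th bit $1$. These counters determine whether there are decisions, whether they all coincide, and if so their common value. They contribute nothing to $L$.

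## 3 Simulations and Linear Certificates

A *$v$-gauge* is a function $f:K\to[0,1]$ with $f(v)=1$. We have $f\cdot x\ge x_v$, and $f\cdot x$ does not decrease when processes adopt $v$. A gauge in $L$ can therefore stand in for a missing counter $x_v$.

A nonempty rational polytope $C\subseteq\Delta$ is an *exit for $v$* if every rational point $z$ of its relative interior $\operatorname{ri}C$ has two properties:

- $z_w>0$ for all $w\ne v$;
- for all large $M$ with $Mz$ integral, a value other than $v$ is adoptable from $Mz+e_v$.

**Theorem 1.** *Fix a quorum algorithm.*

*(a) If $\mathcal C$ proves agreement and $C$ is an exit for $v$, then $L$ contains a $v$-gauge $f$ with $f\cdot z\le E$ for all $z\in C$.*

*(b) Let $\mathcal C$ consist of value counters. Suppose that, for all $v$ and $x$ such that a value other than $v$ is adoptable from $x$, the span $L$ contains a $v$-gauge $f$ with $f\cdot x\le E|x|$. Then $\mathcal C\cup\mathcal D$ proves agreement.*

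*Proof.* (a) Let $Y=L^\perp$. This is a rational subspace whose vectors have coordinate sum $0$. Let $B$ be the cone generated by the vectors $e_v-e_w$. Put
$$G=\{z\in\operatorname{ri}\Delta\mid z_v>E\},\qquad U=G+Y+B .$$
The set $U$ is convex and is open in the hyperplane containing $\Delta$.

Suppose first that $U\cap\operatorname{ri}C=\emptyset$. By separation, there is a nonconstant $f\in\mathbb R^K$ with $\inf_Uf\cdot z\ge\max_Cf\cdot z$. Being bounded below on $U$, $f$ is orthogonal to $Y$ and nonnegative on $B$. Hence $f\in L$ and $f(v)=\max f$. Since $1\in L$, we may normalize $f$ so that $f(v)=1$ and $\min f=0$. Then $\inf_Uf\cdot z=\inf_Gf\cdot z=E$, so $f$ is the required gauge.

Suppose now that $U$ meets $\operatorname{ri}C$. We show that $\mathcal C$ does not prove agreement. There are $z\in G$, $y\in Y$ and $b\in B$ with $z+y+b\in\operatorname{ri}C$. These are rational linear conditions, so we may take $z,y,b$ rational. Put
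$$z^j=z+\tfrac jr(y+b)\qquad(0\le j\le r).$$
These points lie on a fixed segment of $\Delta$, on which all coordinates other than $v$ are bounded away from $0$. Also $b_v\ge0$. We can therefore fix $r$ so large that every $z^j+b/r$ lies in $\Delta$. Choose a large $M$ for which $Mz$, $My/r$ and $Mb/r$ are integral, and let $N=M+1$.

Write $[p]$ for a configuration with $M$ undecided processes whose values are distributed as $Mp$, and one distinguished process with $V=A=v$. Consider the list
$$[z^0],\ [z^0+b/r],\ [z^1],\ [z^1+b/r],\ \dots,\ [z^r].$$
The passage from $[z^j+b/r]$ to $[z^{j+1}]$ is an exchange, because $y\in L^\perp$. In the passage from $[z^j]$ to $[z^j+b/r]$, some undecided processes change their value to $v$. We call this a *move*.

Call a configuration *heavy* if $x_v>EN$. The first member of the list is heavy. Every heavy member is reachable in one round from the initial configuration with the same values: the distinguished process receives all copies of $v$, and the others receive nothing.

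Start from the last heavy member and follow the list. Moves preserve heaviness, so each move we meet starts from a configuration that is not heavy. By (Q3), some value is adoptable there. If a value other than $v$ is adoptable, we stop. Otherwise $v$ is adoptable, and a process adopting it makes no decision, by (Q2) and $x_v\le EN$. So the move is a round, and we continue. If we arrive at $[z^r]$, a value other than $v$ is adoptable because $C$ is an exit.

We have thus found a member of the list in $\mathrm{Reach}(\mathcal C)$ from which some $u\ne v$ is adoptable. Let all $M$ undecided processes adopt $u$. In the next round, let one of them receive $M>EN$ copies of $u$ and decide $u$. The distinguished process receives nothing in these two rounds and keeps its decision $v$. This violates agreement.

(b) Call a configuration *$v$-locked* if all its decisions equal $v$ and $f\cdot x>EN$ for every $v$-gauge $f\in L$. Let $I$ be the set of configurations that have no decision or are $v$-locked for some $v$. It contains the initial configurations, and its members satisfy agreement. It is closed under exchanges, because $N$ and $\mathcal C$ determine $f\cdot x$ for $f\in L$, while $\mathcal D$ determines the conditions on decisions.

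In a $v$-locked configuration only $v$ is adoptable, by hypothesis. By (Q2), only $v$ can be decided. A round therefore decreases no $f\cdot x$, for $f$ a $v$-gauge, and leads to a $v$-locked configuration.

Finally, suppose that a round from a configuration without decisions produces a decision $v$. Then $f\cdot x\ge x_v>EN$ for every $v$-gauge, so that configuration was already $v$-locked. Hence $I$ is closed under rounds. ∎

For the two versions of One-Third, the necessary and the sufficient condition coincide.

**Proposition 1.** *Suppose that $\mathcal C$ proves agreement.*

*(i) For any quorum algorithm and any $v$, the span $L$ contains a $v$-gauge $f$ with $f(w)\le E$ for all $w\ne v$.*

*(ii) For $\mathrm{OT}$ and all $v\ne u$, the span $L$ contains a function $g_{vu}$ with*
$$g_{vu}(v)=1,\qquad g_{vu}(u)=0,\qquad 0\le g_{vu}(w)\le\tfrac12\quad(w\ne v).\tag{$\star$}$$

*(iii) For $\mathrm{OT}_{\min}^\varepsilon$ and any $v\ne0$, the span $L$ contains a $v$-gauge $f$ with $f(w)\le3\varepsilon$ for all $w\ne v$. In particular, $L=\mathbb R^K$ for $\mathrm{OT}_{\min}$.*

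*Conversely, value counters together with $\mathcal D$ prove agreement for $\mathrm{OT}$ if their span satisfies $(\star)$, and for $\mathrm{OT}_{\min}$ if their span is $\mathbb R^K$.*

*Proof.* (i) The facet $\{z\in\Delta\mid z_v=0\}$ is an exit for $v$. Indeed, a process receiving the $N-1$ values $Mz$ adopts some value by (Q3), and this value is not $v$ by (Q1). Apply Theorem 1(a).

(ii) Put
$$H_u=\{p\in\Delta\mid p_u\ge p_w\text{ for all }w\},\qquad C_u=\tfrac13\Delta+\tfrac23H_u .$$
Suppose that $u$ is adopted from $x$ on receiving $h$. Then $h/|h|\in H_u$, and $x/N-\frac23h/|h|$ is nonnegative with sum $\frac13$. So $x/N\in C_u$.

Next, $C_u$ is an exit for each $v\ne u$. A point $z\in\operatorname{ri}C_u$ has the form $\frac13p'+\frac23p$ with $p'\in\operatorname{ri}\Delta$ and $p\in\operatorname{ri}H_u$. Thus $z$ is positive, $u$ is the only maximum of $p$, and $\theta p<z$ coordinatewise for some $\theta>\frac23$. For large $M$ with $Mz$ integral, the vector $\lceil\theta Mp\rceil\le Mz$ has size greater than $\frac23(M+1)$, and $u$ is its only most frequent value.

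Decomposing a vector along its level sets shows that $H_u$ is the convex hull of the uniform distributions on the sets $S\ni u$. So, for a $v$-gauge $f$,
$$\max_{z\in C_u}f\cdot z=\frac13+\frac23\max_{S\ni u}\frac1{|S|}\sum_{w\in S}f(w).$$
This is at most $\frac23$ iff all these averages are at most $\frac12$. The set $\{u,v\}$ then forces $f(u)=0$, and the sets $\{u,v,w\}$ force $f(w)\le\frac12$. Conversely, these conditions bound every average by $\frac12$. Theorem 1(a) now gives the necessity of $(\star)$, and Theorem 1(b) gives its sufficiency.

(iii) Let $C=\{z\in\Delta\mid z_w\le\frac23\text{ for all }w\ne0\}$. For rational $z\in\operatorname{ri}C$ and large $M$, the vector $Mz+e_v$ contains the value $0$, and every other value occurs fewer than $2N/3$ times. A process receiving the whole vector adopts $0$. So $C$ is an exit for each $v\ne0$. For $w\ne v$, the point $\frac23e_v+\frac13e_w$ lies in $C$, and Theorem 1(a) gives $\frac23+\frac13f(w)\le\frac23+\varepsilon$.

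When $\varepsilon=0$, the span thus contains $1$ and all $e_v$ with $v\ne0$, so it is $\mathbb R^K$. For the converse, apply Theorem 1(b) with the gauges $e_v$. ∎

## 4 The Number of Counters

We begin with two attempts that fail for $\mathrm{OT}$.

First, value counters together with $\mathcal D$ give a bisimulation respecting the decisions only if $L=\mathbb R^K$. Otherwise, take an integral $y\in L^\perp$ with some $y_v>0$. For large $N$, take $x$ with $x_v=\lfloor2N/3\rfloor$ and all other entries large. The undecided configurations with value vectors $x$ and $x+y$ have the same counters, but only the second can decide $v$ in one round.

Second, one counter for each bit of the value is not enough, even with $\mathcal D$. Take four processes with values $11,11,11,00$, and let the first decide $11$. The values $11,11,01,10$ give the same bit counts. After this exchange, the other three processes can receive $11,01,10$, adopt $01$, and decide $01$ in the next round.

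The remedy is to count the letters of an encoded value. One encoding we use consists of *parity counters*, which count the processes whose value has odd parity on a given set of bits.

**Theorem 2.**

*(i) For $\mathrm{OT}$, at least $\log_3\binom k2$ counters are needed to prove agreement. Together with $\mathcal D$, at most $32\log_2k+15$ set value counters suffice.*

*(ii) For $\mathrm{OT}_{\min}$, at least $k-1$ counters are needed. Together with $\mathcal D$, $k-1$ set value counters suffice.*

*(iii) For every quorum algorithm with margin $\varepsilon>0$, $\lceil32(n+1)/\varepsilon^2\rceil$ parity counters together with $\mathcal D$ suffice. For $k^{-1/2}\le\varepsilon<1/12$, the algorithm $\mathrm{OT}^\varepsilon_{\min}$ needs $\Omega\big(\log k/(\varepsilon^2\log(1/\varepsilon))\big)$ counters.*

We first prove two lemmas, which also serve in Section 5. Say that $L$ is *$\delta$-accurate* if for each $v$ it contains a function $p_v$ with $\|p_v-e_v\|_\infty\le\delta$.

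**Lemma 1.** *Value counters with a $\delta$-accurate span, together with $\mathcal D$, prove agreement for $\mathrm{OT}$ if $\delta=1/8$. They do so for any quorum algorithm with margin $\varepsilon>0$ if $\delta=\varepsilon/2$.*

*Proof.* In the first case, let $g=3p_v-p_u$. Then $g(v)\ge\frac52$, $g(u)\in[-\frac32,-\frac12]$, and $|g(w)|\le\frac12$ elsewhere. So every $g(w)$ with $w\ne v$ lies between $g(u)$ and $(g(u)+g(v))/2$. Hence $(g-g(u))/(g(v)-g(u))$ satisfies $(\star)$.

In the second case, $f=(p_v+\delta)/(p_v(v)+\delta)$ is a $v$-gauge with $f(w)\le\varepsilon$ for $w\ne v$. If a value other than $v$ is adoptable from $x$, then $f\cdot x\le x_v+\varepsilon N\le EN$. Theorem 1(b) applies. ∎

For a set $S$ of bit positions, let $\chi_S(w)=(-1)^{\sum_{j\in S}w_j}$. The *Fourier norm* of $F=\sum_S\hat F(S)\chi_S$ is $\|F\|=\sum_S|\hat F(S)|$. It is submultiplicative. The next lemma is the sampling argument of Bruck and Smolensky [5].

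**Lemma 2.** *Let $F:\{0,1\}^n\to\mathbb R$ be nonzero, with $\|F-e_0\|_\infty\le\delta/2$. There are at most $R=\lceil8\|F\|^2(n+1)/\delta^2\rceil$ sets $S$, all with $\hat F(S)\ne0$, whose parity counters have a $\delta$-accurate span.*

*Proof.* Draw $R$ sets independently, with probabilities $|\hat F(S)|/\|F\|$. Let $p$ be the average of the corresponding functions $\|F\|\operatorname{sgn}(\hat F(S))\chi_S$. Its expectation is $F$. By Hoeffding's inequality, for each $w$,
$$\Pr\big[|p(w)-F(w)|>\delta/2\big]\le2\exp\big(-R\delta^2/(8\|F\|^2)\big)\le2e^{-(n+1)}.$$
A union bound gives an outcome with $\|p-e_0\|_\infty\le\delta$. The translates $p_v(w)=p(w\oplus v)$ are combinations of the same characters. Each character is an affine function of the corresponding parity indicator. ∎

*Proof of Theorem 2.* (i) For the lower bound, choose a basis $1,f_1,\dots,f_d$ of $L$, so that $d\le|\mathcal C|$. Put $\varphi(w)=(f_1(w),\dots,f_d(w))$, and let $P$ be the convex hull of these points. Then $P$ has full dimension in $\mathbb R^d$, and the members of $L$ correspond to the affine functions on $\mathbb R^d$.

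Each two-element set $\{v,v'\}$ gives a body $\frac13(\varphi(v)+\varphi(v')+P)\subseteq P$ of volume $3^{-d}\operatorname{vol}P$. The bodies of $\{v,v'\}$ and $\{u,u'\}$ have disjoint interiors if some nonconstant $g\in L$ satisfies
$$g(v)+g(v')-g(u)-g(u')\ge\max g-\min g .$$
If $v'=u'$ and $v\ne u$, take $g=g_{vu}$. If the pairs are disjoint, take $g=g_{vu}+g_{v'u'}$. Then $g(v)=1+\alpha$ and $g(v')=1+\alpha'$ with $\alpha,\alpha'\ge0$. All other values of $g$ lie in $[0,1]$, and $g(u),g(u')\le\frac12$. So the left side is at least $1+\alpha+\alpha'$, which is at least the right side. Comparing volumes gives $\binom k2\le3^d$.

For the upper bound, encode the values by words of length $m$ over $q$ letters, any two of which agree in at most $m/3$ positions. For each position and letter, count the processes whose encoded value has that letter in that position. One letter per position can be omitted because $1\in L$, which leaves $(q-1)m$ counters.

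Given $v\ne u$, let $J$ be the set of positions where their words differ. Let $g_{vu}(w)$ be the fraction of the positions in $J$ at which the word of $w$ agrees with that of $v$. This function lies in $L$, equals $1$ at $v$, and equals $0$ at $u$. For $w\ne v$ it is at most $(m/3)/(2m/3)=\frac12$. So $(\star)$ holds.

For $q=16$, the entropy bound shows that a Hamming ball of radius $2m/3$ has at most $(3\cdot7.5^{2/3})^m<11.5^m$ points. A greedy choice therefore yields at least $(16/11.5)^m$ words. This is at least $k$ for $m=\lceil2.1\log_2k\rceil$, and then $15m\le32\log_2k+15$.

(ii) This is immediate from Proposition 1.

(iii) The function $e_0$ has Fourier norm $1$. Apply Lemmas 2 and 1 with $F=e_0$ and $\delta=\varepsilon/2$.

For the lower bound we use Alon's theorem [1]. Let an $m\times m$ real matrix have unit diagonal and all other entries at most $\eta$ in absolute value, where $1/(2\sqrt m)\le\eta<1/4$. Then its rank is $\Omega(\log m/(\eta^2\log(1/\eta)))$. The gauges of Proposition 1(iii), restricted to $K\setminus\{0\}$, form such a matrix with $m=k-1$ and $\eta=3\varepsilon$. Its rank is at most $|\mathcal C|+1$. ∎

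As an example, polynomials of degree at most $12$ over $\mathbb F_{37}$, evaluated at $36$ points, give $37^{13}>2^{64}$ suitable words. For 64-bit values, $1296$ value counters and $65$ decision counters thus prove agreement of $\mathrm{OT}$ for every $N$. The maximum choice has more than $2^{128}$ counters.

Theorem 2(i) also shows that the finite value set assumed in [8] is necessary for this method. A finite family of counters proving agreement of $\mathrm{OT}$ over infinitely many values would prove it over every finite subset, contradicting the lower bound.

## 5 The Width of Counters

Now let $K=\{0,1\}^n$. The *width* of a counter is the number of bits on which $c(\cdot,\bot)$ depends. A counter is *conjunctive* if $c(\cdot,\bot)$ is zero or the indicator of a conjunction of literals, as in the example of [8]. Put
$$\gamma=\frac{1-E}{2-E},$$
so that $\gamma=\frac14$ for $\mathrm{OT}$.

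**Theorem 3.**

*(i) Suppose that counters of width at most $t$ prove agreement for a quorum algorithm. Then $t\ge\sqrt{\gamma n}$, and their number is at least*
$$\max\Big\{\frac n{\log_2(1/\gamma)},\ 2^{\lfloor\gamma n/(11t)\rfloor}\Big\}.$$
*If they are conjunctive, their number is at least $\frac12(4/3)^{\sqrt{\gamma n/2}}$, whatever $t$ is.*

*(ii) Consider $\mathrm{OT}$ and put $a=4$, or a quorum algorithm with margin $\varepsilon>0$ and put $a=\lceil2/\sqrt\varepsilon\rceil$. For $3a\sqrt n\le t\le n$, agreement is proved by $\mathcal D$ together with $n\,2^{O(n/t)}$ parity counters of width at most $t$. It is also proved by $\mathcal D$ together with $2^{O(\sqrt n)}$ conjunctive counters. The implied constants depend at most on $\varepsilon$.*

For the algorithms and the range of $t$ in (ii), with $E$ and $\varepsilon$ fixed, the optimum is therefore $2^{\Theta(\log n+n/t)}$. For conjunctive counters it is $2^{\Theta(\sqrt n)}$. In particular, polynomially many counters suffice iff width $\Omega(n/\log n)$ is allowed.

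*Proof.* (i) We use the following inequality of Ehlich–Zeller and Rivlin–Cheney, in the form given by Nisan and Szegedy [17]. If a real polynomial takes values in $[0,1]$ at $0,1,\dots,m$, and its derivative has absolute value at least $c$ somewhere in $[0,m]$, then its degree is at least $\sqrt{cm/(c+1)}$.

Take a subcube with $m\ge1$ free bits, a point $v$ in it, and the gauge $f$ of Proposition 1(i). Average $f$ over the points of the subcube at distance $i$ from $v$. By symmetrization, the result is a polynomial in $i$ whose degree is at most the multilinear degree of the restricted $f$. It takes values in $[0,1]$ at $0,\dots,m$, equals $1$ at $0$, and is at most $E$ at $1$. The inequality, with $c=1-E$, bounds its degree below by $\sqrt{\gamma m}$. Since $f\in L$, we obtain:

> (†) On every subcube with $m\ge1$ free bits, some $c(\cdot,\bot)$ with $c\in\mathcal C$ has degree at least $\sqrt{\gamma m}$.

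Taking $m=n$ gives $t\ge\sqrt{\gamma n}$.

For the first bound on the number, use $\varphi$, $P$ and $d$ from the proof of Theorem 2, and consider the bodies $(1-\gamma)\varphi(v)+\gamma P\subseteq P$. The gauge of $v$ is at least $1-\gamma$ on the body of $v$. On every other body it is at most $(1-\gamma)E+\gamma=1-\gamma$. So the interiors are disjoint, and $2^n\gamma^d\le1$.

For the second bound, let $s=\lfloor\gamma n/(11t)\rfloor$, which we may assume positive. Put $m=\lceil s^2/\gamma\rceil$. Then $m\le2s^2/\gamma\le n$, where the last inequality uses $t^2\ge\gamma n$. Choose $m$ free bits uniformly at random and set the others to $0$. By (†), some counter depends on at least $s$ of the free bits. For a fixed counter, this has probability at most
$$\binom ts\Big(\frac mn\Big)^s\le\Big(\frac{etm}{sn}\Big)^s\le\Big(\frac{2ets}{\gamma n}\Big)^s\le2^{-s}.$$
So there are at least $2^s$ counters.

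For conjunctive counters, put $s=\sqrt{\gamma n/2}$. Independently for each bit, leave it free with probability $\frac12$, and otherwise fix it uniformly at random. A conjunction of at least $s$ literals remains nonzero with probability at most $(3/4)^s$. At least $n/2$ bits are free with probability at least $\frac12$. With fewer than $\frac12(4/3)^s$ counters, some subcube would have at least $n/2$ free bits and give every counter degree less than $s$. This contradicts (†).

(ii) Let $\delta$ be as in Lemma 1. In both cases $1/(1+a^2)\le\delta/2$. We need an approximation of $e_0$ with small degree and small Fourier norm. Such approximations are known [11, 18], and we include the short construction.

Put $\ell=\lceil2an/t\rceil$, so that $\ell\le3an/t\le\sqrt n$. Split the bits into $\ell^2$ blocks of size at most $2n/\ell^2$. Let $\beta(w)$ be the fraction of blocks on which $w$ vanishes. With $T_j$ the $j$-th Chebyshev polynomial, set
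$$F=\frac{T_{a\ell}(\beta+\ell^{-2})}{T_{a\ell}(1+\ell^{-2})}.$$
The denominator is at least $1+a^2$, because $T_j(1+\eta)\ge1+j^2\eta$ for $\eta\ge0$. We have $F(0)=1$. For $w\ne0$, the argument $\beta(w)+\ell^{-2}$ lies in $[0,1]$, so $|F(w)|\le\delta/2$.

Each character occurring in $F$ involves at most $a\ell$ blocks, hence at most $2an/\ell\le t$ bits. The indicator that a block vanishes has Fourier norm $1$, so $\|\beta+\ell^{-2}\|\le2$. The recurrence $T_{j+1}(X)=2XT_j(X)-T_{j-1}(X)$ then gives
$$\|F\|\le5^{a\ell}\le5^{3a^2n/t}.$$
Lemmas 2 and 1 yield the claim for parity counters.

For conjunctive counters and large $n$, take $t=\lceil3a\sqrt n\rceil$. Each parity indicator is a sum of at most $2^t$ conjunctions. Replacing it by these conjunctions can only enlarge the span, and leaves $2^{O(\sqrt n)}$ counters. For bounded $n$, use one counter for each value. ∎

## 6 Conclusions

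For One-Third, success of the best counter simulation is equivalent to a system of linear inequalities on the chosen counters. The freedom to count overlapping sets reduces their number from $k(k+1)$ to $\Theta(\log k)$. The saving depends on a detail that the usual agreement proof ignores, namely what a process adopts when no value dominates.

Our bounds concern the number and the width of the counters. We do not bound the size of the transition formula produced by quantifier elimination, and we report no experiments. The lower bounds apply to a single simulation with $\Phi=\top$ and no auxiliary state. They do not cover proofs that add a variable for the decided value or treat each value separately. Algorithms with several rounds per phase, or with Byzantine faults, are not treated.

We close with earlier work. Paper [8] and its continuation [9] construct the best simulation for *given* counters. Paper [10] synthesizes invariants with cardinalities, and the recent [3] reduces asynchronous round-based algorithms to systems with finitely many counters. We know of no earlier characterization of the counters that suffice for a consensus algorithm, and of no earlier matching bounds on their number or width.

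Papers [14] and [2] reduce the correctness of classes of Heard-Of algorithms to the case of two values. These reductions concern the concrete algorithms. Section 4 shows that the adequacy of an abstraction does not reduce in this way, since bit counters suffice for two values and fail for four.

The combinatorial tools are borrowed. Counting the letters of a code goes back to Kautz and Singleton [13], and the parities in Theorem 2(iii) form a small-bias set [15]. Paper [16] uses codes and incoherent matrices to estimate frequencies from one linear sketch. A simulation poses a further problem, because it may exchange the configuration after every round, while One-Third has no margin to absorb an error. The monotonicity of gauges is what prevents errors from accumulating. Condition $(\star)$ strengthens the antipodality studied by Danzer and Grünbaum [7], and our volume arguments adapt theirs.

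The $\sqrt n$ degree bound is due to Nisan and Szegedy [17]. Trade-offs between the degree and the weight of approximations to OR appear in [18, 11, 4], and the random restrictions of Section 5 are a standard device. What is new here is Theorem 1, which makes these tools applicable to reachability in a counter simulation, together with the resulting characterizations and bounds.
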